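\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cW}{{\cal W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\nsc}{\nu_{\rm sc}}
\newcommand{\al}{\alpha}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\cqfd}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\large\bf The Maximal Complex Domain of the Bulk Semi-circle Law}
\centerline{\large\bf for the Flip Matrix Model}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
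The averaged density of states of the $2N\times 2N$ Flip Matrix Model of Bellissard, Magnen and Rivasseau is an entire function of the energy $z$. This work determines its large $N$ behavior in the disc $|z|<2$, whose diameter is the bulk of the spectrum. The semi-circle law holds, with a locally uniform error $O(1/N)$, in the lens bounded by the Szeg\H{o} curve $|we^{1-w}|=1$, $w=z^2/4$. In the part of the disc outside this curve the density grows exponentially, and its exact asymptotics is computed. This gives the optimal radius of analyticity, uniform in $N$, at each bulk energy, as well as the limiting distribution of the zeros in the disc.

\section{Introduction}

This paper determines how far into the complex energy plane the semi-circle law extends for the Flip Matrix Model of Bellissard, Magnen and Rivasseau \cite{BMR}. The main result is that the averaged density of states (DOS), continued analytically from the bulk of the spectrum, converges to the semi-circle up to an explicit curve and diverges exponentially as soon as this curve is crossed.

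The model comes from the two dimensional Anderson Hamiltonian $-\Delta+\lambda V$ at small $\lambda$. Following the phase space analysis of \cite{Po}, one keeps a single cube of side $\lambda^{-2}$ and a shell of width $\lambda^2$ around the Fermi circle, cut into $2N$ sectors. With a simplified rule for momentum conservation, the potential becomes a Gaussian matrix with an extra symmetry and a constant diagonal. The goal behind this reduction was analyticity of the DOS. Disertori and Rivasseau \cite[Conjecture 1]{DR} formulated that goal, for the Anderson model, as analyticity in a complex rectangle of height of order $\lambda^2$. In the units of the matrix model such a rectangle has a size independent of $N$.

The semi-circle law of \cite{BMR} has since been extended in two directions. Schenker and Schulz-Baldes \cite{SS} proved convergence of the moments for a class of correlated matrices which contains the flip models in all dimensions $d\ge2$. Alt \cite{Alt} proved the local semi-circle law on the optimal scale for matrices with the flip symmetry. Among related results, pointwise convergence of the DOS is known for Hermitian Wigner matrices with regular entries \cite{MS}, and a local law has recently been obtained for weakly disordered Anderson models on finite tori in $d\ge 3$ \cite{YY}. These statements concern the DOS at real energies, or the resolvent in its own half plane. They give no bound uniform in $N$ on the continuation through the spectrum.

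Such a bound is in fact false for the GUE of size $n$. Its DOS contains an oscillation of amplitude $1/n$ and frequency of order $n$, so that even its second derivative is unbounded. The GOE has a similar oscillation of amplitude $1/n^2$. In the supersymmetric formalism these terms come from a secondary saddle point, as shown by Kalisch and Braak \cite{KB}; see also \cite{FFG,Sh}. In the Flip Matrix Model the common diagonal variable damps the oscillations. We show that a domain of uniform analyticity then exists, and that the secondary saddle point fixes its boundary. In the variable $z^2/4$ this boundary is the curve found by Szeg\H{o} for the zeros of the partial sums of the exponential series \cite{Sz}. All our results concern the matrix model, and none is claimed for the Anderson model itself.

\section{The Flip Matrix Model at complex energies}

The result to be improved is the following one \cite[Theorem 2]{BMR}.

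\begin{theorem}[Bellissard, Magnen, Rivasseau]
As $N\to\infty$, the DOS of the Flip Matrix Model equals Wigner's semi-circle density up to an error $O(1/N)$.
\end{theorem}

\noindent The analysis in \cite{BMR} is carried out at real energies $E$ inside $(-2,2)$. The mean field action has three saddle points. The first one gives the semi-circle. The second one has action
\begin{equation}\label{action}
\frac{4-E^2}{2}+4\log\frac{|E|}{2}\;=\;2\log|we^{1-w}|\,,\qquad w=E^2/4\,,
\end{equation}
and is discarded because this number is negative. The right hand side of (\ref{action}) changes sign in the complex plane. Three points have to be settled before this observation becomes a theorem.

\begin{itemize}
\item The integration contour must really pass through the second saddle point, and the third one must not contribute. We decide this with an exact representation of the DOS as a single contour integral.

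\item The model is not an invariant ensemble. This produces the diagonal quartic terms of \cite{BMR}, whose bosonic part has the wrong sign and favors concentration of the field on a few sectors. We control these terms non-perturbatively in an explicit domain, which is large enough for our contours.

\item The first two orders of the contribution of the second saddle point cancel. A lower bound therefore requires computing the term of order $N^{-2}$, with the diagonal quartic terms included.
\end{itemize}

\noindent Theorem 1 is not used below. It is recovered on compact subsets of $(-2,2)$.

\section{Notations and main result}

Let $n=2N$. Sectors are labelled by $j,k\in\{\pm1,\dots,\pm N\}$, and Greek indices run over $\{1,\dots,N\}$. The two sectors $\pm\al$ span the {\em block} $\al$. The matrix $V$ is Hermitian and satisfies $V_{jk}=V_{-k,-j}$ and $V_{jj}=V_0$. Here $V_0$ is a real standard Gaussian variable. The entries $V_{\al k}$ with $\al<|k|$ and the entries $V_{\al,-\al}$ are circular complex Gaussian variables with $\EE|V_{jk}|^2=1$. All these variables are independent. Equivalently, if $(e_\al)$ is the canonical basis of $\ZZ^N$ and $e_{-\al}=-e_\al$,
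\begin{equation}\label{cov}
\EE\, V_{jk}V_{j'k'}\;=\;{\bf 1}\{e_j-e_k+e_{j'}-e_{k'}=0\}\,.
\end{equation}
We put $H=V/\sqrt n$, which is the scaling of \cite{BMR}. The DOS $\nu_N$ is the density of the averaged normalized eigenvalue distribution of $H$. If $m_N$ is the corresponding distribution for $H-V_0/\sqrt n$, integration over $V_0$ gives
\begin{equation}\label{conv}
\nu_N(z)\;=\;\sqrt{N/\pi}\int e^{-N(z-t)^2}\,dm_N(t)\,.
\end{equation}
Thus $\nu_N$ is entire, even, and real on $\RR$. For $|z|<2$ we set
$$
w=\frac{z^2}4\,,\qquad \nsc(z)=\frac{\sqrt{1-w}}{\pi}\,,
$$
with principal branches throughout. Define
$$
f(y)=\log|ye^{1-y}|\,,
$$
$$
\Omega=\{|z|<2:\ f(w)<0\}\,,\qquad \Sigma=\{|z|<2:\ f(w)=0\}\,.
$$
The function $f$ increases strictly along each radius of the unit disc, and is positive on the unit circle except at $1$. Hence $\Omega$ is a lens containing $(-2,2)$, with boundary $\Sigma\cup\{\pm2\}$. The two arcs of $\Sigma$ cross the imaginary axis at $\pm1.055\ldots\, i$.

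\begin{theorem}\label{main}
{\rm (a)} Uniformly on compact subsets of $\Omega\cup\Sigma$,
$$
\nu_N(z)=\nsc(z)+O(1/N)\,.
$$
{\rm (b)} Uniformly on compact subsets of $\{|z|<2,\ \im z>0\}$,
$$
\nu_N(z)=\nsc(z)+o(1)+\frac{(we^{1-w})^{2N}}{N^2}
\left(\frac{z^3\,e^{2(1-w)}}{32\sqrt2\,\pi i\,(1-w)^{9/2}}+o(1)\right).
$$
In particular $|\nu_N(z)|$ grows exponentially at every point of the disc $|z|<2$ outside $\Omega\cup\Sigma$.
\end{theorem}

\begin{corollary}\label{cor}
{\rm (i)} If a connected open set meets $\Omega$ and is not contained in $\Omega$, no subsequence of $(\nu_N)$ is locally bounded on it.

\noindent{\rm (ii)} For every $E\in(-2,2)$,
$$
\limsup_{k\to\infty}\Big(\sup_N\frac{|\nu_N^{(k)}(E)|}{k!}\Big)^{1/k}
=\frac1{{\rm dist}(E,\partial\Omega)}\,.
$$
{\rm (iii)} In the disc $|z|<2$, the counting measure of the zeros of $\nu_N$, divided by $2N$, converges vaguely to the measure $\frac{|4-z^2|}{4\pi|z|}\,|dz|$ on $\Sigma$.
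\end{corollary}

\noindent The two corners of the lens have to be excluded from (a), even at real energies.

\begin{proposition}\label{edge}
For large $N$, $\ \sup_{-2<E<2}|\nu_N(E)-\nsc(E)|\ge\frac1{20}(2N)^{-1/4}$.
\end{proposition}

\noindent The remaining sections contain the proofs. We take $N\ge2$, and $c,C$ denote positive constants independent of $N$.

\section{An exact mean field representation}\label{secrep}

In this model the fermionic half of the supersymmetric integral can be computed exactly, because of the following identity.

\begin{lemma}\label{det}
For every deterministic complex $n\times n$ matrix $W$, $\ \EE\det(W-H)=\det W$.
\end{lemma}

\pf For $\theta\in(\ZZ/5\ZZ)^N$ let $\psi_\theta(j)=e^{2\pi i\,\theta\cdot e_j/5}$, and let the $g_\theta$ be independent real standard Gaussian variables. The matrix $5^{-N/2}\sum_\theta g_\theta\psi_\theta\psi_\theta^*$ has covariance (\ref{cov}), since the coordinates of $e_j-e_k+e_{j'}-e_{k'}$ lie in $[-4,4]$. It therefore has the law of $V$. Each $\psi_\theta\psi_\theta^*$ has rank one, so the determinant is affine in each $g_\theta$. Its expectation is its value at $g=0$. \cqfd

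\noindent Multilinearity in rank one terms is a familiar tool for expected characteristic polynomials, see for instance \cite{MSS}. Bosonic representations containing a determinant, like the one we now derive, were used for random Schr\"odinger operators by Sj\"ostrand and Wang \cite{SW}.

For a unit vector $u\in\CC^n$ put
$$
\tilde u_j=\bar u_{-j}\,,\quad M=uu^*+\tilde u\tilde u^*\,,\quad
m_\al=|u_\al|^2+|u_{-\al}|^2\,,\quad \omega_\al=2u_\al u_{-\al}\,.
$$
Note that $|\omega_\al|\le m_\al$. Let $M_\al$ be the $2\times2$ diagonal blocks of $M$. Let $\cB(M)$ be the block diagonal matrix with blocks $\frac12M_\al+\frac14(\Tr M_\al)\,1$, and let $K=M-\cB(M)$. Both $M$ and $\cB(M)$ are positive semi-definite with trace 2, so the trace norm of $K$ is at most 4.

By (\ref{cov}), $\EE[V_{jk}\,u^*Vu]$ equals $1$ if $k=j$, equals $u_j\bar u_{-j}$ if $k=-j$, and equals $u_j\bar u_k+\bar u_{-j}u_{-k}$ otherwise. This means that
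\begin{equation}\label{moments}
\EE[(u^*Vu)\,V]=1+K\,,\qquad \EE(u^*Vu)^2=2+D\,,
\end{equation}
where
\begin{equation}\label{D}
D=\Big|\sum_\al\omega_\al\Big|^2-\sum_\al\Big(m_\al^2+\frac12|\omega_\al|^2\Big)\,.
\end{equation}
The last sum is the diagonal quartic term. We have $-1\le D\le1$; the lower bound holds because $V_0$ alone contributes 1 to the variance in (\ref{moments}).

From now on $u$ is uniformly distributed on the unit sphere. Define
$$
A_N(s,x)=\EE\big[e^{Ns^2D}\det(1-xK)\big]
$$
and
\begin{equation}\label{W}
\cW(s)=c_n\,(ye^{1-y})^n\,A_N(s,x)\,,\qquad y=s(z-s)\,,\qquad x=\frac{s}{z-s}\,,
\end{equation}
with $c_n=n^ne^{-n}/(n-1)!\sim\sqrt{n/2\pi}$. Equivalently,
\begin{equation}\label{W2}
\cW(s)=\frac{n^n}{(n-1)!}\,s^n\,\EE\big[e^{-nzs+Ns^2(2+D)}\det(z-s-sK)\big]\,.
\end{equation}
Thus $\cW(s)/s$ is entire in $(s,z)$. Since $2+D\ge1$, it has Gaussian decay in every vertical strip of the $s$ plane.

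\begin{proposition}\label{rep}
For all $z\in\CC$,
\begin{equation}\label{ward}
\int_0^{\pm i\infty}\cW(s)\,\frac{ds}s=1\,,
\end{equation}
and
$$
\nu_N(z)=\frac{g_+(z)-g_-(z)}{2\pi i}\,,\qquad g_\pm(z)=\int_0^{\pm i\infty}\cW(s)\,ds\,.
$$
\end{proposition}

\pf Let $\im z>0$. The complex Gaussian measure
$$
(-in/\pi)^n\det(z-H)\,e^{in\phi^*(z-H)\phi}\,d\phi
$$
on $\CC^n$ has total mass 1, and the integral of $-i|\phi|^2$ is $n^{-1}\Tr(z-H)^{-1}$. We average both identities over $H$; Fubini's theorem applies since $\im z>0$. Write $\phi=\sqrt t\,u$, so that $d\phi=\frac{\pi^n}{(n-1)!}t^{n-1}dt\,du$. A complex translation of the Gaussian variables, together with (\ref{moments}) and Lemma \ref{det}, gives at fixed $\phi$
\begin{align*}
\EE\big[e^{-in\phi^*H\phi}\det(z-H)\big]
&=e^{-Nt^2(2+D)}\,\EE\det\big(z+it(1+K)-H\big)\\
&=e^{-Nt^2(2+D)}\det\big(z+it(1+K)\big)\,.
\end{align*}
With $s=-it$ we obtain (\ref{ward}) for the lower sign, and $g_-(z)=n^{-1}\EE\Tr(z-H)^{-1}$. Complex conjugation gives the same statements for the upper sign when $\im z<0$. All four integrals are entire in $z$. Hence (\ref{ward}) holds everywhere. The formula for $\nu_N$ follows on $\RR$ by Stieltjes inversion, and then on $\CC$. \cqfd

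Identity (\ref{ward}) is the supersymmetric normalization of the partition function. The information needed on $A_N$ is collected in the next proposition, whose proof is postponed to Section \ref{secquartic}. Let
$$
\cG=\{\re s^2<1\}\cup\{|s-i|<\sqrt2\}\,,\qquad \cD=\{s\in\cG:\ \re s^2>-4\}\,.
$$
The open set $\cD$ is star-shaped with respect to $0$.

\begin{proposition}\label{amp}
{\rm (i)} For $-4<t<1$, $\ \sup_N\EE\, e^{tND}<\infty$.

\noindent{\rm (ii)} There are entire functions $P_N,R_N$ such that $A_N=(1-x)^2P_N+N^{-1}R_N$ and, locally uniformly in $(s,x)\in\cD\times\CC$,
$$
P_N\to P=\frac{e^{2x-2s^2}}{1-s^2}\,,\qquad
R_N\to R=x^2\Big(4(1-x)-\frac1{1-s^2}\Big)P\,.
$$
\end{proposition}

\section{The saddle points at complex energies}

By symmetry we may suppose that $z/2=a+ib$ with $a,b\ge0$ and $a^2+b^2<1$. Since $y=w-(s-z/2)^2$, the critical points of $ye^{1-y}$ as a function of $s$ are
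$$
s_\pm=\frac z2\pm i\sqrt{1-w}\quad(\hbox{where }y=1)\,,\qquad s=\frac z2\quad(\hbox{where }y=w)\,.
$$
They are the first two saddle points of \cite{BMR}, whose mean field $a_0$ takes the value $-s$ there.

Let $\Gamma_0$ be the segment from $0$ to $z/2$. Let $\Gamma_\pm$ be the path $s=z/2\pm i\sqrt{y-w}$, where $y$ goes straight from $w$ to $1$ and then along the real axis to $+\infty$. It consists of the segment $[z/2,s_\pm]$ followed by a {\em tail}. Put $f_*=\max(0,f(w))$.

\begin{lemma}\label{contour}
On $\Gamma_0\cup\Gamma_+\cup\Gamma_-$ the following properties hold.

\noindent{\rm (i)} $s\in\cG$ and $0\le\re s\le2$.

\noindent{\rm (ii)} $f(y)<f_*$, except at $s_\pm$ when $f(w)\le0$ and at $z/2$ when $f(w)\ge0$. If $f(w)\le0$, then $|\arg(1-w)|<\pi/4$. If $f(w)\ge0$, then on each of the three paths $f(y)$ has a negative derivative at $z/2$ with respect to $|s-z/2|^2$.

\noindent{\rm (iii)} The quantity $J=f(y)-\frac12\re s^2-2$ satisfies $J\le f_*-0.09$. On the tails, $J\le\log y-y/4+5/4$.
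\end{lemma}

\pf (i) For $y\ge1$ write $\sqrt{y-w}=p-iab/p$ with $p>0$. Then
\begin{equation}\label{tail}
y=(p^2-b^2)(1+a^2/p^2)\,,\qquad s=a(1\pm b/p)+i(b\pm p)\,.
\end{equation}
Hence $b<p\le\sqrt{y+b^2}$, and $p$ increases with $y$. So $\Gamma_0$ and $\Gamma_-$ lie in the strip $0\le\re s<1$, which is contained in $\cG$, and $\Gamma_+$ lies in $0\le\re s\le 2$.

We have $s_++1/s_+=z$ and $\im s_+>0$. The identity
$$
|s^2+1|^2-4|s|^2=(|s|^2-1)^2-4(\im s)^2
$$
and the inequality $|z|<2$ give $|s_+|^2<1+2\im s_+$. Thus $s_+$ belongs to the disc $|s-i|<\sqrt2$. So does $z/2$, and therefore the whole segment between them. In the first quadrant $\cG$ is described by $(\re s)^2<\max(1+\eta^2,1+2\eta-\eta^2)$, where $\eta=\im s$, and this maximum increases with $\eta$. Along the upper tail $\im s$ increases and $\re s$ does not, so the tail stays in $\cG$.

(ii) On $\Gamma_0$, $y=tw$ with $0\le t\le1$, and $\frac d{dt}f(tw)=1/t-\re w>0$ if $w\ne0$. On the tails $f(y)<0$ for $y>1$. On the two segments put $\zeta=1-w$ and $y=1-t\zeta$ with $0\le t\le1$. Then
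$$
\frac d{dt}f(1-t\zeta)=t\;\frac{t|\zeta|^2\re\zeta-\re\zeta^2}{|1-t\zeta|^2}\,,\qquad\re\zeta>0\,.
$$
So $f(1-t\zeta)$ first decreases and then increases, from the value $0$ to the value $f(w)$; one of the two stages may be absent. If $f(w)\le0$ the first stage is present, which means $\re\zeta^2>0$. If $f(w)\ge0$ the second stage is present, and the derivative is positive at $t=1$. As $|y-w|=|s-z/2|^2$, this proves (ii).

(iii) On $\Gamma_0$ the bound follows from $|s|<1$. Elsewhere we use $-\re s^2\le(\im s)^2$. On the segments write $s=z/2\pm it\sqrt{1-w}$ and $T=t\sqrt{1+b^2}$. By (\ref{tail}) at $y=1$, $|\im s|\le b+T$. Since $|y|\le1$,
$$
f(y)\le1-\re y=(1-t^2)(1-\re w)\le1+b^2-T^2\,,
$$
and so $J\le2b^2-1$. On the tails, $|\im s|\le b+\sqrt{y+b^2}$. Using $\sqrt{y+b^2}\le1+(y+b^2)/4$ in the cross term of the square, we find
$$
J\le\log y-\frac{2-b}4\,y-1+b+b^2+\frac{b^3}4\,.
$$
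This gives the second assertion. Maximizing over $y$, we obtain on $\Gamma_\pm$
$$
J\le\Psi(b):=\max\Big(2b^2-1\,,\ \log\frac4{2-b}-2+b+b^2+\frac{b^3}4\Big)\,.
$$
The function $\Psi$ is increasing and convex on $[0,1]$, with $\Psi(0.55)<-0.09$ and $\Psi(1)<1.7$. This settles the case $b\le0.55$. Next, $f(w)=\log(a^2+b^2)+1-a^2+b^2$ increases with $a$, so $f(w)\ge f_0(b):=2\log b+1+b^2$. The function $f_0$ is concave on $(0,1]$, with $f_0(0.55)>0$ and $f_0(1)=2$. Hence $f_0-\Psi\ge0.09$ on $[0.55,1]$. \cqfd

\noindent{\bf Proof of Theorem \ref{main}.}
By Lemma \ref{contour}(i), the half lines in Proposition \ref{rep} can be deformed into $\Gamma_0+\Gamma_\pm$. As is customary in the supersymmetric method \cite{DPS,Sh}, we use the normalization (\ref{ward}) to subtract constants from the observable:
\begin{equation}\label{inta}
g_\pm-s_\pm=\int_{\Gamma_0+\Gamma_\pm}(s-s_\pm)\,\cW\,\frac{ds}s\,,
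\end{equation}
\begin{equation}\label{intb}
2\pi i\,\nu_N=\int_{\Gamma_+-\Gamma_-}\Big(s-\frac z2\Big)\,\cW\,\frac{ds}s\,.
\end{equation}
These integrals have the form $\int h\,\cW\,ds/s$ with $h$ affine.

By compactness it suffices to work with $z$ close to a fixed $z_0$, both in the closed first quadrant. Put $w_0=z_0^2/4$. Call $s_\pm$ {\em active} if $f(w_0)\le0$, and call $z/2$ active if $f(w_0)\ge0$. The strict inequalities of Lemma \ref{contour}(ii) at $z_0$ persist for $z$ near $z_0$. In particular $f(y)\le f_*-c$ on the contours, outside small fixed neighborhoods of the active points.

\medskip\noindent{\em Away from the active points.}
We claim that this part of the contours contributes $O(e^{n(f_*-c)})$.

Consider first the points where $\re s^2\ge1/2$. They stay in a compact subset of $\cD$. Moreover $x$ is bounded there: if $s=z$ lies on a contour, then either $z=0$ or the segment $[w,1]$ contains $0$, and in both cases $s^2=4w\le0$. So $A_N$ is bounded by Proposition \ref{amp}(ii), and the claim follows from (\ref{W}).

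Where $\re s^2\le1/2$, Proposition \ref{amp}(i) and $D\ge-1$ give
$$
\EE\, e^{ND\re s^2}\le C\max\big(1,\,e^{-N(\re s^2+3.9)}\big)\,.
$$
With $\epsilon=10^{-3}$, the trace norm bound on $K$ gives
$$
|\det(z-s-sK)|\le\max(|z-s|,\epsilon)^n\,e^{4|s|/\epsilon}\,.
$$
We insert these bounds in (\ref{W2}). If $|z-s|\le\epsilon$ or $|s|\le\epsilon$, they give $\cW/s=O(2^{-n})$. Otherwise they give
$$
|\cW/s|\le Cc_n\,e^{4|s|/\epsilon}\,e^{n\max(f(y),\,J+0.05)}\,.
$$
By Lemma \ref{contour}(iii) the maximum is at most $f_*-c$. Far out on the tails it is at most $-y/5$, while $|s|=O(\sqrt y)$. The claim follows.

\medskip\noindent{\em The saddle points $s_\pm$.}
Suppose that they are active. Lemma \ref{contour}(i) and (iii) at $z_0$ show that $s_\pm\in\cD$. Near $s_\pm$ the variable $y$ is a local coordinate, and $ds/s=dy/(y-s^2)$. Since $|\arg(1-w)|<\pi/4$, the incoming segment can be rotated onto the real $y$ axis with an exponentially small error. For $F$ analytic and bounded near $1$, Laplace's method gives, for small $\delta>0$,
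$$
c_n\int_{1-\delta}^{1+\delta}(ye^{1-y})^nF(y)\,dy=F(1)+O(N^{-1}\sup|F|)\,.
$$
At $y=1$ we have $x=s^2$. Therefore $s_\pm$ contributes to the integral over $\Gamma_\pm$ the amount
\begin{equation}\label{first}
h(s_\pm)\,\frac{A_N(s_\pm,s_\pm^2)}{1-s_\pm^2}+O(1/N)\,.
\end{equation}
By Proposition \ref{amp}(ii), the fraction tends to 1.

\medskip\noindent{\em The saddle point $z/2$.}
Suppose that it is active, so that $\im z>0$. It belongs to $\cD$, and $x=1$ there. Hence $A_N=O(|s-z/2|^2+1/N)$ nearby. By Lemma \ref{contour}(ii), its neighborhood contributes $O(N^{-1}e^{nf(w)})$ on each of the three paths.

Part (a) now follows. Indeed, if $f(w)\le0$, every contribution to (\ref{inta}) is $O(1/N)$, because $h(s_\pm)=0$ in (\ref{first}). Moreover $s_+-s_-=2\pi i\,\nsc(z)$.

For part (b) we compute the contribution of $z/2$ to (\ref{intb}). Put $s=\frac z2(1+\sigma)$, so that
$$
y=w(1-\sigma^2)\,,\qquad x=\frac{1+\sigma}{1-\sigma}\,,\qquad s^2=w(1+\sigma)^2\,.
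$$
The contribution is
\begin{equation}\label{second}
c_n(we^{1-w})^n\,\frac z2\int\big[(1-\sigma^2)e^{w\sigma^2}\big]^n\,\sigma\,
\Big(F_N(\sigma)+\frac{G_N(\sigma)}N\Big)\,d\sigma\,,
\end{equation}
where
$$
F_N=\frac{4\sigma^2P_N}{(1-\sigma)^2(1+\sigma)}\,,\qquad G_N=\frac{R_N}{1+\sigma}\,.
$$
The integral runs over a short segment symmetric about $0$, in a direction of descent. Along it $\sigma\sqrt{1-w}$ moves in the direction $i(2/z-z/2)$, whose real part is positive. This fixes the sign of the Gaussian integral.

Only the odd parts of $F_N$ and $G_N$ contribute, and they start at $\sigma^3$ and $\sigma$ respectively. Both functions converge uniformly near $0$. Let $F_3$ and $G_1$ be the limits of these two leading coefficients, and let $v=1/(4N(1-w))$. By Laplace's method the integral in (\ref{second}) equals
$$
\sqrt{\frac{\pi}{n(1-w)}}\;\Big(3v^2F_3+\frac vN\,G_1+o(N^{-2})\Big)\,.
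$$
At $\sigma=0$, the value and the logarithmic derivative of $P$ are
$$
P_0=\frac{e^{2(1-w)}}{1-w}\,,\qquad \ell=4(1-w)+\frac{2w}{1-w}\,.
$$
The formulas of Proposition \ref{amp}(ii) then give
$$
F_3=4P_0(1+\ell)\,,\qquad
G_1=-\frac{P_0}{1-w}\Big(3+\ell+\frac{2w}{1-w}+8(1-w)\Big)\,.
$$
Since $v/N=4v^2(1-w)$,
$$
3v^2F_3+\frac vN\,G_1=4v^2P_0\Big(2\ell-\frac{2w}{1-w}-8(1-w)\Big)
=\frac{w\,e^{2(1-w)}}{2N^2(1-w)^4}\,.
$$
As $c_n\sqrt{\pi/n}\to1/\sqrt2$, the expression (\ref{second}) divided by $2\pi i$ is the last term in (b). By (\ref{first}), the points $s_\pm$ contribute $s_+-s_-+o(1)$ to (\ref{intb}), which gives $\nsc+o(1)$. When one kind of saddle point is not active, the corresponding term in (b) is absorbed by the error of the other. The remainder $O(e^{n(f_*-c)})$ is absorbed in all cases. \cqfd

\noindent{\bf Proof of Corollary \ref{cor}.}
(i) Such a set contains a point of $\partial\Omega$. It therefore contains a non-real point with $|z|<2$ and $f(w)>0$, where $|\nu_N|\to\infty$.

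(ii) The inequality $\le$ follows from Theorem \ref{main}(a) and Cauchy's estimates. If it were strict, the Taylor series at $E$ would bound $\nu_N$ uniformly on a disc of radius larger than ${\rm dist}(E,\partial\Omega)$. This contradicts (i).

(iii) By Theorem \ref{main}, the subharmonic functions $n^{-1}\log|\nu_N|$ are locally uniformly bounded above in the disc. They converge to $\max(0,f(w))$ locally uniformly off $\Sigma$. A sequence of subharmonic functions on a domain which is locally uniformly bounded above either tends locally uniformly to $-\infty$ or has a subsequence converging in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Ho}. Hence the convergence holds in $L^1_{\rm loc}$, and we may apply $\Delta/2\pi$. The normal derivative of the limit jumps across $\Sigma$ by $|2/z-z/2|$, which gives the stated measure. \cqfd

\noindent{\bf Proof of Proposition \ref{edge}.}
By (\ref{conv}), $e^{NE^2}\nu_N(E)$ is log-convex on $\RR$. With $\delta=n^{-1/2}$ this gives
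$$
\nu_N(2-\delta)^2\le e\,\nu_N(2-2\delta)\,\nu_N(2)\,.
$$
Also $\nsc(2-t)\sim\sqrt t/\pi$ as $t\downarrow0$. If the proposition failed along a subsequence, dividing by $\delta/\pi^2$ would give $(1-\kappa)^2\le e\kappa(\sqrt2+\kappa)$ with $\kappa=\pi/20$. But the left side exceeds $0.71$ and the right side is less than $0.68$. \cqfd

\section{Control of the diagonal quartic terms}\label{secquartic}

This section proves Proposition \ref{amp}. We first separate the two terms of (\ref{D}).

In each block take the orthonormal basis $(1,1)/\sqrt2$, $(i,-i)/\sqrt2$. In this basis $\tilde u=\bar u$, so $M$ is real symmetric and its law is invariant under $O(n)$. The definition of $\cB$ is unchanged. Since $M$ has rank at most 2, with eigenvalues $1\pm r$ where $r=|\sum\omega_\al|$, we may write
\begin{equation}\label{frame}
M=X\Lambda X^T\,,\qquad\Lambda={\rm diag}(1+r,1-r)\,,
\end{equation}
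where $X=(v_1,v_2)$ is a uniform orthonormal pair in $\RR^n$, independent of $r$. Then
$$
D=r^2-\tfrac12q(M)\,,\qquad
q(M)=\Tr M\cB(M)=\sum_\al\Big(\tfrac12\Tr M_\al^2+\tfrac14(\Tr M_\al)^2\Big)\,.
$$
The quadratic form $q$ is non-negative on real symmetric matrices.

To find the law of $r$, represent $u$ as a normalized complex Gaussian vector. The Gram matrix of its real and imaginary parts is a $2\times2$ real Wishart matrix. Its eigenvalues have density proportional to $|l_1-l_2|(l_1l_2)^{(n-3)/2}e^{-(l_1+l_2)/2}$, and $r=|l_1-l_2|/(l_1+l_2)$. Hence $\rho=r^2$ has the law
\begin{equation}\label{beta}
(N-\tfrac12)(1-\rho)^{N-3/2}\,d\rho\,,\qquad0\le\rho\le1\,.
\end{equation}
In particular,
\begin{equation}\label{expr}
\EE\, e^{tNr^2}\le\frac{e^{3/2}}{1-t}\qquad(0\le t<1)\,.
\end{equation}
As $D\le r^2$, this proves Proposition \ref{amp}(i) for $t\ge0$. Negative $t$ is the case of the wrong sign, and is treated by a small/large field decomposition. Let $\mu_{i\al}$ be the squared norm of the component of $v_i$ in block $\al$, and put
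$$
Y_i=N\sum_\al\mu_{i\al}^2\,,\qquad Y=Y_1+Y_2\le 2N\,.
$$

\begin{lemma}\label{large}
For $0<\theta<1$, the expectations $\EE\, e^{-4\theta ND}$ and $\EE\, e^{\frac94\theta Y_i}$ are bounded in $N$.
\end{lemma}

\pf It suffices to prove bounds $O(N^{C(\theta)})$ for all $\theta<1$. Indeed $-ND\le\frac32N\sum m_\al^2$. The vectors $(m_\al)$ and $(\mu_{i\al})$ have the law of $(\gamma_\al/\sum_\beta\gamma_\beta)$, where the $\gamma_\al$ are independent Gamma variables of shape 2 and 1 respectively. Apply Markov's inequality with high moments to the empirical means of $\gamma_\al$ and $\gamma_\al^2$. It shows that $-ND$ and $Y_i$ exceed a suitable constant with probability $O(N^{-k})$ for every $k$. H\"older's inequality on this event, with a slightly larger $\theta$, turns a polynomial bound into a uniform one.

We use two elementary inequalities:
\begin{equation}\label{elem}
-\log(1-\tau)\ge\tfrac94\tau^2\ \ (0\le\tau<1)\,,\qquad
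-\log(1-\tau)\ge\tfrac83\tau^2\ \ (0\le\tau\le\tfrac12)\,.
\end{equation}
In the first one, the difference has its only interior local minimum at $\tau=2/3$, where it equals $\log3-1>0$. The second follows from $-\log(1-\tau)\ge\tau+\tau^2/2+\tau^3/3$.

Let $L=4/(1-\theta)$, and let $S$ be the set of blocks with $m_\al>L\log N/N$. Then $|S|\le N/\log N$. Put
$$
\tau=\sum_{\al\in S}m_\al\,,\qquad\omega_S=\sum_{\al\in S}\omega_\al\,,\qquad
(1-\tau)\,\omega'=\sum_{\al\notin S}\omega_\al\,.
$$
The cross terms $m_\al m_\beta+\frac12\re\omega_\al\bar\omega_\beta$ are non-negative. Adding them for $\al\ne\beta$ in $S$, we get from (\ref{D})
$$
-D\le\tau^2+\tfrac12|\omega_S|^2-|\omega_S+(1-\tau)\omega'|^2+\frac{3L\log N}{2N}\,.
$$
If $\tau\ge1/2$, the inequality $|\xi+\xi'|^2\ge\frac12|\xi|^2-|\xi'|^2$ bounds the sum of the first three terms by $\tau^2+\frac14|\omega'|^2$. If $\tau\le1/2$, the inequality $|\xi+\xi'|^2\ge\frac15|\xi|^2-\frac14|\xi'|^2$ and $|\omega_S|\le\tau$ bound it by $\frac{13}{10}\tau^2+\frac14|\omega'|^2$. In both cases (\ref{elem}) yields
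$$
e^{-4\theta ND}\le N^{6L}\,e^{\theta N|\omega'|^2}\,(1-\tau)^{-\theta n}\,.
$$

Now fix a possible value of $S$ and drop the condition that the other blocks are small. Then $|\omega'|$ is independent of $(m_\al)_{\al\in S}$, and has the law of $r$ with $N-|S|$ in place of $N$. By (\ref{expr}), $\EE\, e^{\theta N|\omega'|^2}\le C$. The density of $(m_\al)_{\al\in S}$ is at most
$$
n^{2|S|}(1-\tau)^{n-2|S|-1}\prod_{\al\in S}m_\al\,,
$$
and $(1-\tau)^{(1-\theta)n-2|S|-1}\le e^{-(1-\theta)N\tau/2}$ for large $N$. Summing over $S$,
$$
\EE\, e^{-4\theta ND}\le CN^{6L}\Big(1+4\int_{L\log N}^\infty t\,e^{-(1-\theta)t/2}\,dt\Big)^N=O(N^{6L})\,.
$$

For $Y_i$, define $S$ and $\tau$ with $\mu_{i\al}$ in place of $m_\al$. Then $Y_i\le N\tau^2+L\log N$, so $e^{\frac94\theta Y_i}\le N^{3L}(1-\tau)^{-\theta N}$ by (\ref{elem}). The density of $(\mu_{i\al})_{\al\in S}$ is at most $N^{|S|}(1-\tau)^{N-|S|-1}$, and the same summation applies. \cqfd

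This completes the proof of Proposition \ref{amp}(i). For part (ii), write $B=\cB(M)$ and define
$$
P_N=\EE\big[e^{Ns^2D}\det(1+xB)\big]\,,\qquad R_N=\EE\big[e^{Ns^2D}\,\Xi\big]\,,
$$
$$
\Xi=N\big(\det(1-xK)-(1-x)^2\det(1+xB)\big)\,.
$$
We show that $P_N$ and $R_N$ are locally bounded on $\cD\times\CC$, uniformly in $N$, and then compute their limits for $|s|<1$. Since $\cD$ is connected, Montel's theorem and the identity theorem then give the result.

\medskip\noindent{\em The determinants.}
Let $x$ stay in a bounded set. We also allow $r$ in (\ref{frame}) to be any complex number in a bounded set. Block $\al$ of $B$ has norm at most $C(\mu_{1\al}+\mu_{2\al})$. So $B$ and $K$ have bounded trace norms, both determinants are bounded, and $\|B\|^2\le CY/N$. If $\|xB\|\le1/2$, Sylvester's identity gives
\begin{equation}\label{sylv}
\det(1-xK)=\det(1+xB)\,\det(1-x\Lambda+x^2\Lambda Z)\,,
\end{equation}
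where $Z=X^TB(1+xB)^{-1}X$ is a $2\times2$ matrix. Summing over blocks, $\|Z\|\le CY/N$. Since $\det(1-x\Lambda)=(1-x)^2-x^2r^2$, we obtain
\begin{equation}\label{detbound}
|\det(1+xB)|+|\Xi|\le C\,(1+N|r|^2+Y)\,.
\end{equation}
If $\|xB\|>1/2$, then $Y\ge cN$, and (\ref{detbound}) holds as well.

\medskip\noindent{\em The region $-4<\re s^2<1$.}
By (\ref{expr}) and Lemma \ref{large}, all moments of $Nr^2$ and $Y$ are bounded. Combine this with (\ref{detbound}), Proposition \ref{amp}(i) and H\"older's inequality. Locally in $(s,x)$, the integrands of $P_N$ and $R_N$ are then bounded in $L^p$ for some $p>1$.

\medskip\noindent{\em The rest of $\cD$.}
Here absolute values do not suffice, and we deform the integral over $\rho$. Let $s=\xi+i\eta\in\cD$ with $\re s^2\ge1$. By the symmetry $(s,x)\mapsto(-\bar s,\bar x)$ we may take $\xi>0$. From $1+\eta^2\le\xi^2<1+2\eta-\eta^2$ we get
$$
0<\eta<1<\xi<\sqrt2\,,\qquad0<|s|^2-1<2\eta\,.
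$$
We work in a small closed disc of values of $s$ on which these strict inequalities hold. On it,
$$
f(s^2)=\log|s|^2-(|s|^2-1)+2\eta^2\ge2\eta^2-\tfrac12(|s|^2-1)^2>0\,.
$$

Average first over $X$. The result is an entire function of $r$. It is even, because exchanging $v_1$ and $v_2$ changes the sign of $r$. It is therefore entire in $\rho=r^2$. We deform the path in (\ref{beta}) so that $\zeta=s^2(1-\rho)$ goes vertically from $s^2$ to $\re s^2>0$, and then along the real axis to $0$. This is allowed, since $\re(1-\rho)>0$ on the new path except at its end point.

On the first leg $f(\zeta)$ decreases strictly, with a non-zero initial slope. On the second leg $f(\zeta)\le0<f(s^2)$. Hence on the whole path
\begin{equation}\label{decay}
|(1-\rho)e^{s^2\rho}|=e^{f(\zeta)-f(s^2)}\le e^{-c|\rho|}\,.
\end{equation}

It remains to bound the diagonal quartic factor $e^{-Nq(sM)/2}$ on this path. The number $(sr)^2=s^2-\zeta$ has a non-negative real part, and its imaginary part lies in $[0,2\xi\eta]$. Thus $(\im sr)^2\le\xi\eta<\sqrt2$. We have
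$$
\im(sM)=\eta_1v_1v_1^T+\eta_2v_2v_2^T\,,\qquad\eta_{1,2}=\eta\pm\im sr\,,
$$
and $(|\eta_1|+|\eta_2|)^2=4\max(\eta^2,(\im sr)^2)\le4\sqrt2$. Now $\sqrt q$ is a seminorm on real symmetric matrices, and $Nq(v_iv_i^T)=\frac34Y_i$. Therefore
$$
-\frac N2\re q(sM)\le\frac N2\,q\big(\im(sM)\big)\le\frac{3\sqrt2}2\,\max(Y_1,Y_2)\,.
$$
Since $3\sqrt2/2<9/4$, Lemma \ref{large} applies, with room to absorb the factor $Y$ in (\ref{detbound}). Together with (\ref{decay}) it gives
$$
|P_N|+|R_N|\le CN\int e^{-cN|\rho|}\,(1+N|\rho|)\,|d\rho|\le C\,.
$$

\medskip\noindent{\em The limits.}
Let $|s|<1$ and return to real $r$. By (\ref{beta}), $Nr^2$ converges in law to an exponential variable ${\cal E}$ of mean 1, and $\Lambda\to1$ in probability. Since $\Tr B=2$ and $\Tr B^2\le CY/N$, we have $\det(1+xB)\to e^{2x}$ in probability.

Represent $X$ as $G(G^TG)^{-1/2}$, where $G$ is a real standard Gaussian $n\times2$ matrix. Let $g$ be one of its $2\times2$ blocks and let $U=g^Tg$. The law of large numbers over the blocks gives, in probability,
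$$
NX^TBX\ \to\ \frac14\,\EE\Big[\frac12U^2+\frac14U\Tr U\Big]=\frac14\Big(\frac{10}2+\frac{12}4\Big)\,1=2\cdot1\,.
$$
Consequently $Nq(M)=N\Tr(\Lambda X^TBX)\to4$. Also $NZ\to2\cdot1$, because $N\|Z-X^TBX\|\le CY\|B\|$ when $\|xB\|\le1/2$. By (\ref{sylv}), jointly in law,
$$
ND\to{\cal E}-2\,,\qquad\Xi\to e^{2x}x^2\big(4(1-x)-{\cal E}\big)\,.
$$
The $L^p$ bound above allows us to pass to the limit in the expectations. Since $\EE\, e^{s^2{\cal E}}=(1-s^2)^{-1}$ and $\EE\,{\cal E}e^{s^2{\cal E}}=(1-s^2)^{-2}$, we get $P_N\to P$ and $R_N\to R$. This proves Proposition \ref{amp}, and completes the proof of Theorem \ref{main}. \cqfd

\end{document}
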